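# Outer functions that preserve the rate of median randomized quasi-Monte Carlo in nested integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The median of linearly scrambled Sobol' estimates integrates a function $g$ at order $r>1$ whenever the Walsh coefficients of $g$ are $(1/r)$-summable. We ask for which continuous $f$ this order carries over to the nested integral $\int f(\int g(y,x)\,dx)\,dy$. The answer is a dichotomy. If $f$ is Gevrey of order $r$, then a parameter-free estimator with a single median attains order $r$ in the total cost $K$, up to logarithms, for every such $g$. Otherwise, the order drops to the Monte Carlo value $1/2$ for some such $g$, even if the inner integral is exact. Super-polynomial convergence is preserved exactly when $f$ is locally Gevrey of some finite order, so infinite differentiability is not enough. The same estimator has nearly optimal order for every mixed smoothness. For analytic integrands in $d_1+d_2$ variables, its error is at most $K^{-c\log(K)/(d_1+d_2)}$ for all $c<3\log(2)/\pi^2$, which is the known rate without nesting. We obtain this rate for the expected information gain as well.

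**Keywords:** median randomized quasi-Monte Carlo · nested integration · Gevrey class · Walsh series · expected information gain

**AMS subject classifications:** 65C05 · 65D30 · 42C10 · 62F15

## 1. Introduction

Nested integrals

$$\int_{[0,1]^{d_1}} f\Big(\int_{[0,1]^{d_2}} g(y,x)\,dx\Big)\,dy \tag{1}$$

occur in risk measurement, decision analysis and Bayesian experimental design, where the main example is the expected information gain (EIG). Double-loop Monte Carlo [20] reaches a tolerance $\mathrm{TOL}$ at cost $O(\mathrm{TOL}^{-3})$, and multilevel Monte Carlo lowers this to $O(\mathrm{TOL}^{-2})$ [8]. Randomized quasi-Monte Carlo (RQMC) has brought the exponent close to $10/9$ with a double loop [2], to $1$ with a sparse tensor product [12], and to $8/9$ with a multilevel scheme [3].

For ordinary integrals, much higher orders follow from taking the median over independent linear scramblings. With $N$ points in dimension $d$, the error is at most $N^{-c\log(N)/d}$ for analytic integrands and any $c<3\log(2)/\pi^2$ [16]. It is $O(N^{-\alpha-1/2+\epsilon})$ for mixed smoothness $\alpha$ [15]; see also [9]. Bartuska, Liu and Tempone [1] placed such a median in both loops of (1). For their double-loop median RQMC (DLmRQMC) estimator with $N$ outer and $M$ inner points, the leading terms of the error bound are $N^{-c\log(N)/d_1}+M^{-c\log(M)/d_2}$. Balancing them under a budget $K\approx NM$ gives

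$$K^{-c\log(K)/(\sqrt{d_1}+\sqrt{d_2})^2}. \tag{2}$$

For the EIG, they obtain algebraic rates through importance sampling.

In the analytic setting of [1], the outer function $f$ need only be Lipschitz, and regularity of the composite outer integrand is a separate hypothesis. This suggests a question. *Suppose that we know only the property of $g$ that makes the median converge fast on $g$ itself, namely summability of its Walsh coefficients. For which $f$ does the nested integral inherit the rate?*

We answer this for every order $r>1$. For example, let $f(z)=e^{-1/z}$ for $z>0$ and $f(z)=0$ otherwise. This function preserves every order $r\ge2$, but it can reduce any order $1<r<2$ to $1/2$. If $e^{-1/z}$ is replaced by $e^{-(\log z)^2}$, then $f$ is still $C^\infty$, yet it can reduce super-polynomial convergence to order $1/2$.

The threshold has a classical counterpart. Marcinkiewicz [14] showed that Gevrey functions operate on trigonometric series with $p$-summable coefficients, $p<1$. Rivière and Sagher [17] proved the converse, following the work on $p=1$ in [11, 19]. Our Lemma 4 is a Walsh version of Marcinkiewicz's theorem. The same relation between summability and Gevrey order appears as a sufficient condition in QMC for parametric PDEs [7]. The classical converses give no lower bound for a median, because a median discards the rare events through which large coefficients may act. We therefore prove an anti-concentration estimate.

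Our contributions are these:

1. We show that a sparse estimator with one median keeps the non-nested order $r$ whenever $f$ is Gevrey of order $r$ (Theorem 1).
2. For every other continuous $f$, we construct an integrand of order $r$ on which this estimator and DLmRQMC do no better than Monte Carlo (Theorem 2).
3. For smooth integrands, we obtain the nearly optimal order $\alpha+1/2-\epsilon$ for all $\alpha$ at once, and we replace $(\sqrt{d_1}+\sqrt{d_2})^2$ in (2) by $d_1+d_2$ (Theorem 3).
4. We prove super-polynomial convergence for the EIG with Gaussian noise (Theorem 4).

Section 2 collects the tools. Section 3 defines the estimator and proves Theorems 1–3. Section 4 treats the EIG, and Section 5 lists open problems. Four lemmas are proved in the appendices.

## 2. Background

### 2.1. Scrambled Sobol' points and Walsh series

Let $I[\varphi]$ be the integral of $\varphi$ over $[0,1)^d$. Let $\mu_n[\varphi]$ be its average over the first $2^n$ Sobol' points, after a random linear scrambling with digital shift in infinite precision.

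We index Walsh functions by tuples $\kappa=(\kappa_1,\dots,\kappa_d)$ of finite sets of positive integers. If $z_{i,l}$ is the $l$th binary digit of $z_i$, then

$$\mathrm{wal}_\kappa(z)=\prod_{i=1}^d\prod_{l\in\kappa_i}(-1)^{z_{i,l}},\qquad \hat\varphi(\kappa)=I[\varphi\,\mathrm{wal}_\kappa].$$

We use two properties of the points.

**(P1)** For $\kappa\neq\emptyset$, the average $\mu_n[\mathrm{wal}_\kappa]$ lies in $\{0,\pm1\}$. It is nonzero with probability at most $\Gamma2^{-n}$, where $\Gamma\ge1$ depends only on the sequence [16, Corollary 1], [15, Lemma 1].

**(P2)** In the first coordinate, the first $n$ digits of the $2^n$ points run through $\mathbb F_2^n$ once. The later digits are independent, uniformly random affine functions of the first $n$.

Property (P2) holds because the first generating matrix is the identity and the scrambling matrix is unit lower triangular with uniform entries below the diagonal.

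For $0<p\le1$, put

$$[\varphi]_p=\sum_\kappa|\hat\varphi(\kappa)|^p .$$

Let $\mathcal W_r$ be the set of functions with $[\varphi]_{1/r}<\infty$ that equal their Walsh series at every point, and let $\mathcal W_\infty=\bigcap_{r}\mathcal W_r$. Pointwise equality follows from summability for continuous functions and for uniform limits of Walsh polynomials. The functional $[\cdot]_p$ is subadditive and submultiplicative, and $\|\varphi\|_\infty^p\le[\varphi]_p$. By (P1),

$$\mathbb E\,|\mu_n[\varphi]-I[\varphi]|^p\le\Gamma2^{-n}[\varphi]_p . \tag{3}$$

The definition of $[\cdot]_p$ and the bound (3) also apply to functions with values in a Hilbert space.

We write $\varphi\in C^q_{\rm mix}$ if $\partial^\beta\varphi$ is continuous on $[0,1]^d$ for all $\beta\in\{0,\dots,q\}^d$, and we set $\|\varphi\|_{(q)}^2=\sum_\beta\|\partial^\beta\varphi\|_{L^2}^2$. Throughout, $\lambda=3(\log2)^2/\pi^2\approx0.146$.

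**Lemma 1 (Smoothness implies summability).** *Let $q\ge1$, and let $\varphi\in C^q_{\rm mix}$ take values in a Hilbert space. If $0<p\le1$ and $\theta:=p-(1-p/2)/q>0$, then*

$$[\varphi]_p\le2^{d/(4\lambda\theta)}\|\varphi\|_{(q)}^p .$$

Appendix A gives the proof. The condition $\theta>0$ is equivalent to $1/p<q+1/2$.

### 2.2. Median RQMC estimator

We write RMSE for the root mean squared error. The next lemma is the usual median argument, integrated over the threshold.

**Lemma 2 (Moment bound for the median).** *Let $\mathbb E|X-a|^p\le A$ and $ps\ge4$. As an estimator of $a$, the median of $2s-1$ independent copies of $X$ has RMSE at most $\sqrt2\,(4A)^{1/p}$.*

*Proof.* Let $\tau_0=(4A)^{1/p}$ and $\tau\ge\tau_0$. If the median errs by more than $\tau$, then so do $s$ of the copies. This has probability at most $4^s(A\tau^{-p})^s\le(\tau_0/\tau)^4$. The mean squared error is therefore at most $\tau_0^2+\int_{\tau_0}^\infty2\tau(\tau_0/\tau)^4\,d\tau=2\tau_0^2$. ∎

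By (3) and Lemma 2, the median of $2n-1$ copies of $\mu_n[\varphi]$ has RMSE $O(2^{-rn})$ for $\varphi\in\mathcal W_r$. This is the non-nested order that we want to preserve.

### 2.3. Gevrey classes

Let $\mathcal I$ be an open interval and $1<r<\infty$. We write $f\in\mathcal G^r(\mathcal I)$ if each point of $\mathcal I$ has a neighborhood on which $|f^{(j)}|\le C^{j+1}(j!)^r$ for some $C$ and all $j$. We write $f\in\mathcal G^\infty(\mathcal I)$ if this holds near each point for some finite $r$.

We use the following standard facts [18, Chapter 1]. The class $\mathcal G^r$ contains cutoff functions. It is closed under products and composition, with constants that depend only on those of the functions involved. A continuous function of compact support belongs to $\mathcal G^r$ if and only if its Fourier transform is $O(e^{-b|\xi|^{1/r}})$ for some $b>0$.

## 3. Single-median estimator and error bounds

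**Assumption 1 (Admissible integrands).** The function $f$ is continuous on an open interval $\mathcal I$, and $g$ takes its values in a compact interval $U\subset\mathcal I$.

Put $u(y)=I[g(y,\cdot)]$ and $h=f\circ u$, so that (1) equals $I[h]$.

### 3.1. Estimator definition and error splitting

Take one scrambled sequence in $y$, with averages $\mu_\ell$, and an independent one in $x$, with averages $\mu'_\ell$. Let $\Gamma$ be valid for both. Define

$$u_\ell(y)=\mu'_\ell[g(y,\cdot)],\qquad h_\ell=f\circ u_\ell,\qquad h_{-1}=0,$$

and

$$T_n=\sum_{\ell=0}^n\mu_{n-\ell}[h_\ell-h_{\ell-1}]. \tag{4}$$

The estimator $\hat I_n$ is the median of $2n-1$ independent copies of $T_n$. It evaluates $g$ at

$$K=(2n-1)(n+2)2^{n-1}$$

points and requires no information about regularity.

The telescoping sum (4) is the familiar multilevel or sparse tensor construction [10, 12, 3]. In contrast to DLmRQMC, all outer points share one inner scrambling and there is no inner median. Hence $u_\ell-u$ keeps the regularity of $g$ in $y$, and the outer rule can integrate the inner error at full order.

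Let $e_\ell=h_\ell-h$ for $\ell\ge-1$.

**Lemma 3 (Error splitting).** *Let $0<p\le1$ and $pn\ge4$. Suppose that $h,e_\ell\in\mathcal W_{1/p}$, that $[h]_p\le D$, and that $\mathbb E\,[e_\ell]_p\le D2^{-\ell}$ for $0\le\ell\le n$. Then*

$$\mathrm{RMSE}(\hat I_n)\le\sqrt2\,\big(16\Gamma(n+1)D\,2^{-n}\big)^{1/p}.$$

*Proof.* We have

$$T_n-I[h]=\sum_{\ell=0}^n(\mu_{n-\ell}-I)[e_\ell-e_{\ell-1}]+I[e_n].$$

Condition on the inner scrambling and apply (3) to each term of the sum. Since $|\cdot|^p$ is subadditive, the terms need not be independent. We obtain

$$\mathbb E|T_n-I[h]|^p\le\sum_{\ell=0}^n\Gamma2^{\ell-n}\cdot3D2^{-\ell}+D2^{-n}\le4\Gamma(n+1)D2^{-n}.$$

Now apply Lemma 2 with $s=n$. ∎

### 3.2. $f$ Gevrey, $g$ Walsh-summable

**Lemma 4 (Composition).** *Let $1<r<\infty$, $p=1/r$ and $f\in\mathcal G^r(\mathcal I)$. Let $a_\kappa\ge0$ satisfy $\sum_\kappa a_\kappa^p<\infty$. There is $L<\infty$ with the following property. If $v,w\in\mathcal W_r$ take values in $U$ and $|\hat v(\kappa)|,|\hat w(\kappa)|\le a_\kappa$ for all $\kappa$, then $f\circ v\in\mathcal W_r$ and*

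$$[f\circ v]_p\le L,\qquad[f\circ v-f\circ w]_p\le L\,[v-w]_p .$$

Appendix B gives the proof.

**Theorem 1 (Gevrey functions preserve the order).** *Let Assumption 1 hold, let $1<r<\infty$, and let $f\in\mathcal G^r(\mathcal I)$ and $g\in\mathcal W_r$. Then*

$$\mathrm{RMSE}(\hat I_n)=O\big(K^{-r}(\log K)^{3r}\big).$$

*If $f\in\mathcal G^\infty(\mathcal I)$ and $g\in\mathcal W_\infty$, then the RMSE decays faster than every power of $K$.*

*Proof.* Let $p=1/r$ and $a_\kappa=\sum_{\kappa'}|\hat g(\kappa,\kappa')|$, where $\kappa$ refers to $y$ and $\kappa'$ to $x$. Then $\sum a_\kappa^p\le[g]_p$. Moreover,

$$\hat u(\kappa)=\hat g(\kappa,\emptyset),\qquad\hat u_\ell(\kappa)=\sum_{\kappa'}\hat g(\kappa,\kappa')\,\mu'_\ell[\mathrm{wal}_{\kappa'}].$$

For every realization, both coefficients are at most $a_\kappa$ in modulus, and $u$ and $u_\ell$ take values in $U$. By (P1), $\mathbb E\,[u_\ell-u]_p\le\Gamma2^{-\ell}[g]_p$. Lemma 4 now gives $[h]_p\le L$ and $\mathbb E\,[e_\ell]_p\le L\Gamma[g]_p2^{-\ell}$.

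Lemma 3 bounds the RMSE by $C(n2^{-n})^r$ for $n\ge4r$. Since $K\asymp n^22^n$, the first claim follows.

If $f\in\mathcal G^\infty(\mathcal I)$, compactness gives a single finite Gevrey order $r_0$ on a neighborhood of $U$. The first claim then applies for every $r\ge r_0$. ∎

**Remark 1 (Infinitely many variables).** The proof uses only (P1). For generating matrices with independent uniform entries, (P1) holds with $\Gamma=1$ in every dimension. With such points, Theorem 1 remains true for $d_1=d_2=\infty$. In that setting $\mathcal W_r$ contains, for example, every affine function with coefficients in $\ell^{1/r}$.

### 3.3. $f$ not Gevrey, $g$ Walsh-summable

Let $\Delta_tf(z)=f(z+t)-f(z)$. We first turn the failure of the Gevrey condition into a large finite difference.

**Lemma 5 (A large difference).** *Let $1<\rho<\infty$. Let $f$ be continuous near $z_0$ but not in $\mathcal G^\rho$ on any neighborhood of $z_0$. For every sufficiently small $\delta>0$, there are an integer $j\ge1/\delta$, a point $z$ with $|z-z_0|<\delta$, and a step $0<t\le\delta j^{-\rho}$ such that $|\Delta_t^jf(z)|>4^{-j}$.*

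Next, a large difference forces an error of nearly Monte Carlo size with probability close to one. For $w\in\mathbb F_2^J$, let $|w|$ be the number of ones in $w$.

**Lemma 6 (Anti-concentration).** *Let $B\ge2^{13}$ be a power of two, and let $j\ge1$ satisfy $J:=B^2j<2^j$. Put $m=\lfloor\log_2\binom Jj\rfloor$. Let $F_0,\dots,F_J\in[-1,1]$ satisfy*

$$\Big|\sum_{i=0}^j(-1)^i\binom jiF_{J/2-j+2i}\Big|>4^{-j}. \tag{5}$$

*For a uniformly random affine map $A:\mathbb F_2^m\to\mathbb F_2^J$, define*

$$X=2^{-m}\sum_{a\in\mathbb F_2^m}F_{|A(a)|}-2^{-J}\sum_{w\in\mathbb F_2^J}F_{|w|}.$$

*Then independent copies $X_1,\dots,X_B$ of $X$ satisfy*

$$\mathbb P\big(|X_1+\dots+X_B|\le16^{-j}2^{-m/2}\big)\le9B^{-1/2}.$$

Appendices C and D prove these lemmas.

**Theorem 2 (All other functions can destroy the order).** *Let $1<r\le\infty$, and let $f$ be continuous on $\mathcal I$ with $f\notin\mathcal G^r(\mathcal I)$. There is $g\in\mathcal W_r$, satisfying Assumption 1 and depending only on $y_1$, such that the following hold along a sequence of sizes $N=2^n\to\infty$.*

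*(a) For odd $S=O(\log N)$, the median of $S$ independent copies of $\mu_n[h]$ has RMSE at least $N^{-1/2-o(1)}$.*

*(b) If $r=\infty$ and $S\le(\log N)^{O(1)}$ is odd, then the error of this median is at least $N^{-1/2-o(1)}$ with probability tending to one.*

Every inner rule is exact for this $g$. Hence $\hat I_n$ is the median in (a) with $S=2n-1$, and DLmRQMC is the same median with $S$ outer replicates, whatever its inner parameters. Theorems 1 and 2 therefore give an equivalence: *$\hat I_n$ preserves order $r$ for all admissible $g\in\mathcal W_r$ if and only if $f\in\mathcal G^r(\mathcal I)$, and otherwise it guarantees no order above $1/2$.*

*Proof.* Choose $z_0$ such that $f$ is not in $\mathcal G^r$ on any neighborhood of $z_0$. After rescaling $f$, assume that $|f|\le1$ on a compact interval $U\subset\mathcal I$ centered at $z_0$. We take $g(y,x)=u(y_1)$ with

$$u=z_0+\sum_{\nu\ge1}v_\nu,$$

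where $v_\nu$ is a Walsh polynomial supported in $E_\nu=[2^{-\nu},2^{1-\nu})$. The $v_\nu$ are constructed in turn.

*Step 1: parameters at stage $\nu$.* Apply Lemma 5, with a small $\delta$ to be fixed below, to obtain $j$, $z$ and $t$.

- If $r<\infty$, use $\rho=r$. Set $p=1/r$ and $B=2^{13+\nu}$.
- If $r=\infty$, use $\rho=\nu(16\nu+1)$. Set $p=1/\nu$, and let $B$ be the power of two in $[j^{4\nu},2j^{4\nu})$.

In both cases,

$$B^4j\,t^p\le16\,\delta^p. \tag{6}$$

Define $J$ and $m$ as in Lemma 6, and put

$$n_\nu=m+\nu+\log_2B,\qquad\varepsilon_\nu=2^{-\nu}B^{-1}16^{-j}2^{-m/2}.$$

Small $\delta$ forces large $j$. We may thus assume that $j\ge\nu$, $B\ge2^{13+\nu}$, $J<2^j$ and $n_\nu\le j^2$. We may also assume that $v_1,\dots,v_{\nu-1}$ depend only on the first $n_\nu$ digits.

Since $\binom Jj\ge(J/j)^j$, we have $m\ge2j\log_2B$. Both $j$ and $B$ tend to infinity with $\nu$, so $4j+\nu+\log_2B=o(m)$. Consequently,

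$$\varepsilon_\nu=2^{-(1/2+o(1))n_\nu}. \tag{7}$$

*Step 2: definition of $v_\nu$.* Divide $E_\nu$ into $B$ equal dyadic cells. Give each cell its own set $\mathcal D$ of $J$ digit positions larger than $n_\nu$, and choose these sets pairwise disjoint. If a point of the cell has $k$ ones at the positions in $\mathcal D$, set

$$z_0+v_\nu=z+\frac t2\Big(k-\frac J2+j\Big)=z+\frac{jt}2-\frac t4\sum_{l\in\mathcal D}\mathrm{wal}_{\{l\}} .$$

The indicator of a dyadic interval of length $2^{-b}$ has $[\cdot]_p\le2^b$. Together with (6), this gives

$$[v_\nu]_p\le2^\nu(2\delta)^p+B\cdot2^\nu B\cdot Jt^p\le18\cdot2^\nu\delta^p .$$

Recall that $\|v_\nu\|_\infty^p\le[v_\nu]_p$. We now fix $\delta$ so small that $[v_\nu]_p\le2^{-\nu}$, that $z_0+v_\nu$ takes values in $U$, and that

$$\|f(z_0+v_\nu)-f(z_0)\|_\infty\le\varepsilon_{\nu'}/4\quad\text{for all }\nu'<\nu. \tag{8}$$

For finite $r$, subadditivity gives $u\in\mathcal W_r$. For $r=\infty$, fix $p'\in(0,1]$. All coefficients of $v_\nu$ have modulus at most one, so $[v_\nu]_{p'}\le[v_\nu]_{1/\nu}\le2^{-\nu}$ for $\nu\ge1/p'$. The remaining terms are Walsh polynomials, so $u\in\mathcal W_\infty$.

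*Step 3: the error at $n=n_\nu$.* We split $\mu_n[h]-I[h]$ over three regions.

- On $E_1\cup\dots\cup E_{\nu-1}$, the integrand depends only on the first $n$ digits. By (P2), this region contributes zero.
- The interval $[0,2^{-\nu})$ contains exactly its share of the points. By (8), it contributes at most $\varepsilon_\nu/2$ in modulus.
- Each cell of $E_\nu$ contains $2^m$ points, indexed by the last $m$ of their first $n$ digits. By (P2), their digits in $\mathcal D$ form a uniformly random affine map of this index. The maps of different cells are independent.

The third region therefore contributes $2^{-\nu}B^{-1}(X_1+\dots+X_B)$, with $X_i$ as in Lemma 6 for

$$F_k=f\big(z+(k-J/2+j)t/2\big).$$

The left-hand side of (5) equals $|\Delta^j_tf(z)|$, so Lemma 6 applies. It yields

$$\mathbb P\big(|\mu_n[h]-I[h]|\ge\varepsilon_\nu/2\big)\ge1-9B^{-1/2}.$$

*Step 4: the median.* The median equals one of the $S$ replicates. Its error is thus at least $\varepsilon_\nu/2$ with probability at least $(1-9B^{-1/2})^S$. For $S=O(n_\nu)$, this probability is $2^{-o(n_\nu)}$, and (7) gives (a). For $r=\infty$, we have $B^{-1/2}\le j^{-2\nu}\le n_\nu^{-\nu}$, which gives (b). ∎

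**Remark 2 (Nature of the counterexample).** The function $u$ is discontinuous, and its digits act as many independent binary inputs. For $f\in C^\infty$, a $C^\infty$ counterexample cannot exist in fixed dimension, by Theorem 3(a) below. Theorem 2 shows that the extension from classical smoothness to Walsh summability, which makes Remark 1 possible, requires exactly the Gevrey condition.

### 3.4. $f$ and $g$ smooth

Let $d=d_1+d_2$. The next assumption refers to $h$ and $h_\ell$ directly, so that it also covers Section 4.

**Assumption 2 (Stability of order $q$).** The functions $g$, $h$ and $h_\ell$ lie in $C^q_{\rm mix}$. There is a deterministic $\Lambda_q\ge1$ such that, for all $\ell\ge0$,

$$\|g\|_{(q)}\le\Lambda_q,\qquad\|h\|_{(q)}\le\Lambda_q,\qquad\|h_\ell-h\|_{(q)}\le\Lambda_q\|u_\ell-u\|_{(q)}.$$

**Lemma 7 (Rates under stability).** *If Assumption 2 holds for $q=\alpha\ge1$, then for every $\epsilon>0$,*

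$$\mathrm{RMSE}(\hat I_n)=O(K^{-\alpha-1/2+\epsilon}). \tag{9}$$

*If it holds for all $q\ge2$ with $\Lambda_q\le q^{Cq}$, then for every $c<3\log(2)/\pi^2$ and all large $n$,*

$$\mathrm{RMSE}(\hat I_n)\le K^{-c\log(K)/d}. \tag{10}$$

*Proof.* Let $p$, $q$ and $\theta$ be as in Lemma 1. View $x\mapsto g(\cdot,x)$ as a map into the Hilbert space of functions of $y$ with norm $\|\cdot\|_{(q)}$. Lemma 1 in dimension $d_2$ and (3) give

$$\mathbb E\|u_\ell-u\|_{(q)}^p\le\Gamma2^{-\ell}2^{d_2/(4\lambda\theta)}\Lambda_q^p .$$

Now apply Lemma 1 in dimension $d_1$ to $h$ and $e_\ell$. The bounds required in Lemma 3 then hold with

$$D=\Gamma\,2^{d/(4\lambda\theta)}\Lambda_q^{2p}.$$

For (9), take $q=\alpha$ and a fixed $p$ with $1/p$ slightly below $\alpha+1/2$.

For (10), take $p=d/(2\lambda n)$ and $q=\lceil n^{3/2}\rceil$. Then $pn\ge1/\lambda>4$, $\theta=(1-o(1))p$ and $\Lambda_q^{2p}=2^{o(n)}$. Hence $D=2^{n/2+o(n)}$, and Lemma 3 bounds the RMSE by

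$$\big(2^{-n/2+o(n)}\big)^{2\lambda n/d}=2^{-(\lambda-o(1))n^2/d}.$$

Finally, $n\sim\log_2K$ and $\lambda/\log2=3\log(2)/\pi^2$. ∎

**Theorem 3 (Non-nested rates for smooth integrands).** *Let Assumption 1 hold.*

*(a) If $g\in C^\alpha_{\rm mix}$ and $f\in C^{\alpha d_1+1}(\mathcal I)$ for an integer $\alpha\ge1$, then (9) holds.*

*(b) If $g$ is analytic, or Gevrey of any finite order, on $[0,1]^d$, and $f\in\mathcal G^\infty(\mathcal I)$, then (10) holds.*

*Proof.* For a probability measure $P$, put $u_P=\int g(\cdot,x)\,dP(x)$. This function takes values in $U$ and obeys the same bounds on its $y$-derivatives as $g$. Hence the derivatives of $f\circ u_P$ and $f'\circ u_P$ of order at most $q$ in each variable are bounded uniformly in $P$. In case (a), this follows from the chain rule with $q=\alpha$. In case (b), composition of Gevrey functions gives the bound $q^{Cq}$ for all $q\ge2$.

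We have

$$h_\ell-h=(u_\ell-u)\int_0^1f'\big((1-\tau)u+\tau u_\ell\big)\,d\tau ,$$

and the argument of $f'$ has the form $u_P$. The Leibniz rule gives Assumption 2, with $\Lambda_q\le q^{C'q}$ in case (b). Lemma 7 completes the proof. ∎

**Remark 3 (Comparison).** For $\alpha=1$, part (a) gives the cost $O(\mathrm{TOL}^{-2/3-\epsilon})$, against almost $O(\mathrm{TOL}^{-8/9})$ in [3]. For nonconstant $f$, no randomized method has worst-case order above $\alpha+1/2$. Indeed, $f$ is locally invertible somewhere, so (1) contains the integration of a ball in $C^\alpha[0,1]$. There, Bakhvalov's lower bound of order $K^{-\alpha-1/2}$ applies [4].

For $d_1=d_2$, the bound in (b) is the square of (2). It uses smoothness of $f$ and joint smoothness of $g$, which [1] does not assume. For integrands known to be analytic, tensor Gauss rules are asymptotically faster than either bound.

## 4. Expected information gain estimation

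### 4.1. Definition and notation

As in [1], the parameter is uniform on $[0,1]^{d_\theta}$, and the data equal a forward model $G$ plus nondegenerate Gaussian noise in $\mathbb R^{d_y}$. After whitening, the noise has the standard normal density $\phi$. For a probability measure $P$ on the parameter cube, let

$$\varrho_P(Y)=\int\phi(Y-G(x))\,dP(x).$$

Writing $\varrho$ for the evidence under the prior, we have the entropy form

$$\mathrm{EIG}=-\int_{\mathbb R^{d_y}}\varrho\log\varrho\,dY-\frac{d_y}2\log(2\pi e).$$

This form is also used in [12] and [6]. The latter obtains higher-order algebraic rates in the number of forward solves, with postprocessing counted separately. Here $K$ counts all likelihood evaluations.

### 4.2. Cotangent transform

We substitute $Y_i=-\cot(\pi y_i)$, an option mentioned without analysis in [1, Remark 2]. Its Jacobian is $\mathcal J=\prod_i\pi(1+Y_i^2)$. Define

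$$h_P=\mathcal J\,\varrho_P\log\varrho_P$$

as a function of $y$, with value zero on the boundary of the cube. Let $h$ correspond to the prior, and let $h_\ell$ correspond to the empirical measure of the first $2^\ell$ inner points. Form $\hat I_n$ from (4) with these $h_\ell$.

**Theorem 4 (Rates for the EIG).** *Consider the estimator $-\hat I_n-\frac{d_y}2\log(2\pi e)$ of the EIG. If $G$ is analytic on the closed cube, then its RMSE is at most*

$$K^{-c\log(K)/(d_\theta+d_y)}$$

*for every $c<3\log(2)/\pi^2$ and all large $n$. If $G\in C^\alpha_{\rm mix}$ with $\alpha\ge1$, then its RMSE is $O(K^{-\alpha-1/2+\epsilon})$ for every $\epsilon>0$.*

*Proof.* Lemmas 3 and 7 do not use the form $h_\ell=f\circ u_\ell$. It therefore suffices to verify Assumption 2 with $d_1=d_y$, $d_2=d_\theta$ and

$$g(y,x)=e^{|Y|^2/4}\phi(Y-G(x)).$$

Put $\psi_P=\mathcal Je^{-|Y|^2/4}(1+\log\varrho_P)$. Then

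$$h_\ell-h=(u_\ell-u)\int_0^1\psi_{P_\tau}\,d\tau, \tag{11}$$

where $P_\tau$ interpolates linearly between the prior and the empirical measure.

Let $|G|\le R$ with $R\ge1$. For $\zeta\in\mathbb C^{d_y}$ with $|\operatorname{Im}\zeta|\le1/R$,

$$\varrho_P(\zeta)=\phi(\zeta)\int e^{\zeta\cdot G-|G|^2/2}\,dP .$$

The integrand has argument at most $1$ in modulus. The integral thus has real part at least $\frac12e^{-R|\operatorname{Re}\zeta|-R^2/2}$ and modulus at most $e^{R|\operatorname{Re}\zeta|}$. It follows that $\log\varrho_P$ is holomorphic in this strip and bounded by $C(1+|\operatorname{Re}\zeta|^2)$.

As functions of $Y$, each of $h_P$, $\psi_P$ and $g$ therefore extends to the strip with bound $Ce^{-|\operatorname{Re}\zeta|^2/8}$, uniformly in $P$ and $x$. For analytic $G$, the bound on $g$ also holds for $x$ in a complex neighborhood of the cube.

Let $\eta$ be the distance from $y$ to the boundary, so that $|Y|\ge1/(\pi\eta)-1$. For a small constant $b>0$, the cotangent transform moves $Y$ by at most $1/R$ on the polydisc of radius $b\eta^2$ around $y$. By Cauchy's estimate, every derivative of total order $k$ of $h_P$, $\psi_P$ or $g$ is at most

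$$C\,k!\,(b\eta^2)^{-k}e^{-b/\eta^2}\le C\,b^{-2k}(k!)^2 .$$

The first expression tends to zero with $\eta$, so the extensions by zero are smooth. The Leibniz rule and (11) now give Assumption 2 with $\Lambda_q\le q^{C'q}$.

For $G\in C^\alpha_{\rm mix}$, each required derivative $\partial_x^\beta g$ is $g$ times a polynomial in $Y$ with coefficients continuous in $x$. Cauchy's estimate in $y$ alone then gives Assumption 2 with $q=\alpha$. Lemma 7 proves both claims. ∎

## 5. Conclusion

For every order $r>1$, including the super-polynomial case, we characterized the outer functions under which the median RQMC rate on $\mathcal W_r$ survives nesting. They are the functions in $\mathcal G^r$, and every other continuous function can bring the order down to $1/2$. One estimator achieves all the positive results, including super-polynomial convergence for the EIG.

The results are asymptotic and have not been tested numerically. We have not treated orders $r\le1$. It also remains open here whether the counterexample can be made affine in infinitely many variables, and how the constants in Theorem 4 behave for small noise.

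## Appendix A. Proof of Lemma 1

Split each $\kappa_i$ into the set $\kappa_i^+$ of its $\min(q,|\kappa_i|)$ largest elements and the remainder $\kappa_i^-$. Let $s$ be the sum of the elements of all the $\kappa_i^+$, and let $\beta_i=|\kappa_i^+|$. The formula of Suzuki and Yoshiki [21], in the form of [15, Lemma 6], states that

$$\hat\varphi(\kappa)=\pm I\big[\partial^\beta\varphi\;W_{\kappa^+}\,\mathrm{wal}_{\kappa^-}\big],$$

where $W_{\kappa^+}$ depends only on $\kappa^+$ and satisfies $0\le W_{\kappa^+}\le2^{-s}$. Taking inner products extends it to Hilbert-valued $\varphi$.

Fix $\kappa^+$. Bessel's inequality gives $\sum_{\kappa^-}|\hat\varphi(\kappa)|^2\le4^{-s}\|\varphi\|_{(q)}^2$. The set $\kappa_i^-$ is empty unless $|\kappa_i^+|=q$, and then it lies below $\min\kappa_i^+$. Hence at most $2^{s/q}$ tuples $\kappa^-$ occur. By Hölder's inequality,

$$\sum_{\kappa^-}|\hat\varphi(\kappa)|^p\le2^{(1-p/2)s/q}\,2^{-ps}\|\varphi\|_{(q)}^p=2^{-\theta s}\|\varphi\|_{(q)}^p .$$

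Finally,

$$\sum_{\kappa^+}2^{-\theta s}\le\prod_{l\ge1}(1+2^{-\theta l})^d\le\exp\Big(d\int_0^\infty\log(1+2^{-\theta\tau})\,d\tau\Big)=\exp\Big(\frac{d\pi^2}{12\theta\log2}\Big)=2^{d/(4\lambda\theta)}.\qquad∎$$

## Appendix B. Proof of Lemma 4

Multiply $f$ by a $\mathcal G^r$ cutoff that equals one on $U$, and extend the product periodically. On $U$, we then have

$$f(z)=\sum_{k\in\mathbb Z}c_ke^{i\xi_kz},\qquad\xi_k=k\xi_1,\qquad|c_k|\le Ce^{-b|\xi_k|^p}.$$

Put $\omega(\xi)=\sum_\kappa\min(1,|\xi a_\kappa|^p)$. By dominated convergence, $\omega(\xi)=o(|\xi|^p)$ as $|\xi|\to\infty$.

For real $a$, we have $e^{ia\,\mathrm{wal}_\kappa}=\cos a+i\sin(a)\,\mathrm{wal}_\kappa$. Therefore, for real $a$ and $a'$,

$$[e^{ia\,\mathrm{wal}_\kappa}]_p\le1+\min(1,|a|^p),\qquad[e^{ia\,\mathrm{wal}_\kappa}-e^{ia'\mathrm{wal}_\kappa}]_p\le2|a-a'|^p .$$

Write $e^{i\xi v}=\prod_\kappa e^{i\xi\hat v(\kappa)\mathrm{wal}_\kappa}$, and pass from $v$ to $w$ one factor at a time. Submultiplicativity gives

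$$[e^{i\xi v}]_p\le e^{\omega(\xi)},\qquad[e^{i\xi v}-e^{i\xi w}]_p\le2|\xi|^pe^{\omega(\xi)}[v-w]_p .$$

This argument applies first to finite partial sums of $v$ and $w$. These converge uniformly, so Fatou's lemma gives the general case. Summing over $k$ proves the lemma with

$$L=\sum_k|c_k|^p(1+2|\xi_k|^p)e^{\omega(\xi_k)}<\infty .\qquad∎$$

## Appendix C. Proof of Lemma 5

Suppose that the claim fails for some small $\delta$. Choose $1<\rho'<\rho$ and a cutoff $\chi\in\mathcal G^{\rho'}$ with $0\le\chi\le1$, equal to one near $z_0$ and supported in $|z-z_0|\le\delta/2$. For large $|\xi|$, put

$$t=\pi/|\xi|,\qquad j=\lfloor(\delta/t)^{1/\rho}\rfloor .$$

Then $j\ge1/\delta$, $t\le\delta j^{-\rho}$ and $2jt<\delta/2$. The discrete Leibniz rule reads

$$\Delta_t^{2j}(\chi f)(z)=\sum_{k=0}^{2j}\binom{2j}k\,\Delta_t^k\chi(z)\;\Delta_t^{2j-k}f(z+kt).$$

The left-hand side vanishes unless $[z,z+2jt]\subset(z_0-\delta,z_0+\delta)$, so assume this inclusion.

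For $k\le j$, the product of the two differences is at most $2^k\cdot2^{j-k}4^{-j}=2^{-j}$ in modulus. For $k>j$, it is at most

$$2^{k-j}t^j\|\chi^{(j)}\|_\infty\cdot2^{2j-k}\sup_{|z'-z_0|\le\delta}|f(z')|\le C^{j+1}j^{(\rho'-\rho)j},$$

which is also at most $2^{-j}$ for large $j$. Thus $|\Delta_t^{2j}(\chi f)|\le2^j$.

At frequency $\xi$, the operator $\Delta_t^{2j}$ multiplies the Fourier transform by $(e^{i\xi t}-1)^{2j}=4^j$. The Fourier transform of $\chi f$ at $\xi$ is therefore at most $2\delta\,2^{-j}\le Ce^{-b|\xi|^{1/\rho}}$ in modulus. Hence $\chi f\in\mathcal G^\rho$, which contradicts the hypothesis. ∎

## Appendix D. Proof of Lemma 6

Expand $F(w)=F_{|w|}$ in the characters of $\mathbb F_2^J$. Write $F=F^{\rm lo}+F^{\rm mid}+F^{\rm hi}$, where the three parts contain the degrees below $j$, from $j$ to $J-j$, and above $J-j$. Each part depends only on $|w|$, and $F^{\rm hi}$ is $(-1)^{|w|}$ times a function of degree less than $j$. Norms refer to the uniform measure. Put

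$$\sigma=\|F^{\rm mid}\|_2,\qquad Q=\binom Jj,\qquad M=2^m .$$

Then $Q/2<M\le Q$ and $M\ge B^{2j}\ge2^{26j}$.

*Step 1: $\sigma\ge16^{-j}$.* A symmetric function of degree less than $j$ is a polynomial of degree less than $j$ in $|w|$. The difference in (5) has order $j$ and step two, so it annihilates both $F^{\rm lo}$ and $F^{\rm hi}$. Hence $|F^{\rm mid}|>8^{-j}$ on some layer $|w|=k$ with $|k-J/2|\le j$.

The central layer has probability at least $1/(J+1)\ge2^{-j}$. Because $J\ge6j$, each of the first $j$ steps away from it loses at most a factor of two. Layer $k$ thus has probability at least $4^{-j}$, and $\sigma\ge8^{-j}2^{-j}$.

*Step 2: the extreme degrees are usually integrated exactly.* A nonconstant character has nonzero average along $A$ with probability $1/M$. Since $\binom J{i-1}\le\binom Ji/(B^2-1)$ for $1\le i\le j$, the number of characters in $F^{\rm lo}+F^{\rm hi}$ is at most $2Q/(B^2-2)$. Except on an event of probability at most $4/(B^2-2)\le5/B^2$, we therefore have

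$$X=Z:=\frac1M\sum_aF^{\rm mid}(A(a)).$$

*Step 3: moments of $Z$.* This calculation is of the kind used for weight distributions of random linear codes [13]. The values of $A$ at any three distinct points are independent and uniform. The same holds for four distinct points unless they sum to zero. In that case, the fourth value is the sum of the other three, and the product of the four values of $F^{\rm mid}$ has mean $\sum_\kappa\widehat{F^{\rm mid}}(\kappa)^4$. As $F^{\rm mid}$ has mean zero, we get $\mathbb EZ=0$, $\mathbb EZ^2=\sigma^2/M$ and

$$\mathbb E(MZ)^4\le M\|F^{\rm mid}\|_4^4+3M^2\sigma^4+M^3\sum_\kappa\widehat{F^{\rm mid}}(\kappa)^4 .$$

By symmetry, each coefficient of $F^{\rm mid}$ is repeated at least $Q$ times. The last sum is therefore at most $\sigma^4/Q\le\sigma^4/M$.

Bonami's inequality [5] states that $\|H\|_4\le3^{k/2}\|H\|_2$ for $H$ of degree at most $k$. Applying it to $F^{\rm lo}$ and $(-1)^{|w|}F^{\rm hi}$ gives

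$$\|F^{\rm mid}\|_4\le1+2\cdot3^{(j-1)/2}\le2^{j+1}.$$

By Step 1, $M\sigma^4\ge2^{10j}\ge\|F^{\rm mid}\|_4^4$. Altogether, $\mathbb EZ^4\le5(\mathbb EZ^2)^2$.

*Step 4: the sum of $B$ copies.* Step 3 implies $\mathbb E|Z|^3\le5^{3/4}(\mathbb EZ^2)^{3/2}$. The Berry–Esseen theorem, with constant one, gives

$$\mathbb P\big(|Z_1+\dots+Z_B|\le\sigma M^{-1/2}\big)\le\frac{\sqrt{2/\pi}+2\cdot5^{3/4}}{\sqrt B}\le\frac8{\sqrt B}.$$

By Step 2, replacing all $Z_i$ by $X_i$ adds at most $5/B\le B^{-1/2}$ to this probability. Step 1 then gives the claim. ∎
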